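# A SHORT PROOF OF STRONG CONVERGENCE FOR GENERALIZED CONTRACTION-PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Duan and Gao for the iteration

$$x_{n+1}=\alpha_n h(x_n)+\beta_n x_n+\mu_n\,\mathrm{prox}_{\lambda_n g}(x_n-\lambda_n\nabla f(x_n))$$

in a real Hilbert space. Here $h$ is a contraction, $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $f+g$ has a minimizer. The weights are nonnegative with sum one, $\mu_n>0$, and $0<\lambda_n<2/L$. Beyond this, we need only $\sum\alpha_n=\infty$ and $\alpha_n=o(\mu_n\lambda_n(2-\lambda_nL))$, which is weaker than the original hypotheses. The proof iterates a single estimate that is valid on the whole space. It uses no averaged operators, proximal identity, demiclosedness principle or subsequences of the iterates. The same estimate covers summable errors.

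*2010 Mathematics Subject Classification:* 47H09, 47J25, 90C25.

*Keywords:* Proximal gradient method, viscosity approximation, strong convergence, variational inequality.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space. Let $f:H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, where $L>0$, and let $g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. We study the problem

$$\min_{x\in H}\ f(x)+g(x), \tag{1.1}$$

whose closed convex solution set $S$ is assumed to be nonempty. For $0<\lambda<2/L$, the proximal gradient operator $V_\lambda=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f)$ is given by

$$V_\lambda x=\arg\min_{y\in H}\Big\{g(y)+\langle\nabla f(x),y\rangle+\frac1{2\lambda}\|y-x\|^2\Big\}. \tag{1.2}$$

The iteration $x_{n+1}=V_{\lambda_n}x_n$ converges weakly to a point of $S$ when the steps stay in a compact subset of $(0,2/L)$; see Combettes and Wajs [4]. To obtain strong convergence, Duan and Song [7] combined it with Moudafi's viscosity method [10]:

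$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)V_{\lambda_n}x_n, \tag{1.3}$$

where $h$ is a contraction. In 2018, Duan and Gao [6] considered the more general convex combination

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n. \tag{1.4}$$

Their main result, [6, Theorem 2.1], states that (1.4) converges strongly to the point $z\in S$ determined by

$$\langle h(z)-z,\ s-z\rangle\le0\qquad\text{for all }s\in S, \tag{1.5}$$

provided that

$$\begin{gathered}
0<\alpha_n<\tfrac{2+\lambda_nL}{4},\qquad \alpha_n\to0,\qquad \textstyle\sum\alpha_n=\infty,\\
0<\liminf\mu_n\le\limsup\mu_n<1,\qquad 0<\liminf\lambda_n\le\limsup\lambda_n<\tfrac2L .
\end{gathered}\tag{1.6}$$

Their proof bounds the iterates using the averagedness of $V_\lambda$, which rests on the Baillon–Haddad theorem. It then selects subsequences through a lemma of He and Yang [8], compares different step sizes by the proximal identity, and identifies weak cluster points by demiclosedness.

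Other routes are available. One can invoke the general theorem of Aoyama and Kohsaka [1], which contains the subsequence argument, after verifying its hypotheses for the operators at hand. The shortest direct route we know is the familiar one of absorbing the squared residual, divided by $\alpha_n$, into the remainder term of Xu's sequence lemma [13]. This replaces the lemma of [8], but one must still bound the iterates, extract a weakly convergent subsequence and identify its limit. Recently, Colao and Foglia [3] treated $g=0$, $\beta_n=0$ and constant $h$, with vanishing steps and $\alpha_n/\lambda_n\to0$. They identify cluster points through function values and conclude with Maingé's lemma [9].

The proof below estimates one step of (1.4) from an arbitrary point. After a translation making $z=0$, the contraction pulls towards a point $v$ whose projection onto $S$ is $0$. A ball about $v$ of radius slightly less than $\|v\|$ therefore misses $S$. If the proximal gradient step starts or ends in this ball, it decreases the squared norm enough to cancel the pull. Otherwise, the identity for the squared norm of a convex combination almost cancels the pull.

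Several ideas have precedents. The closest model is the argument of Cominetti, Peypouquet and Sorin [5] for Tikhonov-regularized subgradient flows, which also reduces strong convergence to one scalar inequality. Uniform decrease away from the solution set underlies the quasi-shrinking mappings of Yamada and Ogura [14]. Subtracting a tangent from $f$ is the device used in the usual proof of cocoercivity [11, Theorem 2.1.5].

Besides the metric projection $P_S$ and Banach's fixed point theorem, we use three textbook facts.

**Lemma 1.1.** *If $w_1,\dots,w_k\in H$, $t_i\ge0$ and $\sum t_i=1$, then*

$$\Big\|\sum_i t_iw_i\Big\|^2=\sum_i t_i\|w_i\|^2-\sum_{i<j}t_it_j\|w_i-w_j\|^2 .$$

*Proof.* Expand both sides. □

**Lemma 1.2.** *The following statements hold.*

(i) *For all $x,y\in H$, we have $0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2$.*

(ii) *If $\varphi:H\to\mathbb R$ is differentiable and $p$ minimizes $\varphi+g$, then $g(p)\le g(y)+\langle\nabla\varphi(p),y-p\rangle$ for all $y\in H$.*

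*Proof.* In (i), the lower bound is convexity, and the upper bound follows by integrating $\nabla f$ along $[x,y]$. For (ii), compare $p$ with $p+t(y-p)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. □

**Lemma 1.3.** ([2, Corollary 3.23]) *Let $C$ be a nonempty closed convex subset of a Hilbert space. A convex lower semicontinuous function $C\to[0,+\infty]$ with bounded sublevel sets attains its infimum.*

*Proof.* We may assume that the infimum is finite. The sublevel sets at levels above it are nonempty, nested and weakly compact, so they have a common point. □

## 2. Main results

From now on, $f$, $g$ and $S\neq\emptyset$ are as in Section 1, and $h:H\to H$ satisfies $\|h(x)-h(y)\|\le\tau\|x-y\|$ with $\tau<1$. Enlarging $\tau$ if necessary, we take $\tau>0$. Inequality (1.5) says that $z=P_Sh(z)$. Since $P_Sh$ is a contraction, (1.5) has exactly one solution $z\in S$.

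Let $\alpha_n,\beta_n\ge0$, $\mu_n>0$, $\alpha_n+\beta_n+\mu_n=1$ and $0<\lambda_n<2/L$. Write

$$T_nx=\alpha_nh(x)+\beta_nx+\mu_nV_{\lambda_n}x,\qquad c_n=\lambda_n(2-\lambda_nL).$$

**Theorem 2.1.** *Suppose that*

(a) $\sum_{n=0}^\infty\alpha_n=\infty$;

(b) $\lim_{n\to\infty}\alpha_n/(\mu_nc_n)=0$.

*Then, for every $x_0\in H$, the sequence $x_{n+1}=T_nx_n$ converges strongly to the unique solution $z\in S$ of* (1.5).

*Proof.* We first normalize the problem. Replacing $f,g,h,x_n$ by $f(\cdot+z)$, $g(\cdot+z)$, $h(\cdot+z)-z$, $x_n-z$, we may assume that $z=0$. Next put $q=\nabla f(0)$ and replace $f$ and $g$ by $f-f(0)-\langle q,\cdot\rangle$ and $g-g(0)+\langle q,\cdot\rangle$. The objectives in (1.1) and (1.2) change only by constants, so $S$ and $V_\lambda$ are unchanged. By Lemma 1.2, we now have

$$0\le f(y)\le\tfrac L2\|y\|^2,\qquad g(y)\ge g(0)=0\qquad(y\in H). \tag{2.1}$$

Hence the convex lower semicontinuous function

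$$\Psi(x,p)=f\Big(\frac{x+p}2\Big)+g(p)+\frac L4\|x-p\|^2$$

is nonnegative on $H\times H$ and vanishes only when $x=p\in S$.

**Step 1.** For every $x\in H$, the point $p=V_{\lambda_n}x$ satisfies

$$\|p\|^2\le\|x\|^2-c_n\Psi(x,p). \tag{2.2}$$

Write $\lambda=\lambda_n$, $m=(x+p)/2$ and $d=(x-p)/2$, so that $x-m=d$ and $m-d=p$. The two bounds of Lemma 1.2(i), followed by (2.1), give

$$\begin{aligned}
f(m)&\le f(x)+\langle\nabla f(x),m-x\rangle+\tfrac L2\|d\|^2\\
&\le f(d)+\langle\nabla f(x),m-d\rangle+\tfrac L2\|d\|^2\\
&\le\langle\nabla f(x),p\rangle+\tfrac L4\|x-p\|^2 .
\end{aligned}$$

Lemma 1.2(ii), applied to (1.2) with $y=0$, gives

$$g(p)\le\tfrac1\lambda\langle x-p,p\rangle-\langle\nabla f(x),p\rangle .$$

Add these inequalities and use $2\langle x-p,p\rangle=\|x\|^2-\|p\|^2-\|x-p\|^2$ to obtain

$$\|x\|^2-\|p\|^2\ge2\lambda\big(f(m)+g(p)\big)+\big(1-\tfrac{\lambda L}2\big)\|x-p\|^2 .$$

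This proves (2.2), since $c_n\le2\lambda$ and $\frac L4c_n=\frac{\lambda L}2\big(1-\frac{\lambda L}2\big)\le1-\frac{\lambda L}2$.

**Step 2.** Fix $\varepsilon>0$ and put

$$v=\frac{h(0)}{1-\tau},\qquad K=\{y\in H:\ \|y-v\|^2\le\|v\|^2-\varepsilon\}.$$

We claim that there is $\delta>0$ such that

$$\Psi(x,p)\ge\delta\qquad\text{whenever }x\in K\text{ or }p\in K. \tag{2.3}$$

We may assume that $K$ is nonempty. For $s\in S$, (1.5) gives $\langle v,s\rangle\le0$, so $\|s-v\|^2\ge\|v\|^2$. Thus the closed ball $K$ misses $S$, and $\Psi$ has no zero on $K\times H$ or on $H\times K$. On each of these two sets its sublevel sets are bounded, because $\Psi(x,p)\ge\frac L4\|x-p\|^2$. By Lemma 1.3, both infima are positive, which proves (2.3).

**Step 3.** Put $a_n=(1-\tau)\alpha_n$. Since $\mu_nc_n\le1/L$, condition (b) implies $\alpha_n\to0$, and we can choose $N$ with

$$\alpha_n\|v\|^2\le\min\{\varepsilon,\ \mu_nc_n\delta\}\qquad(n\ge N).$$

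We show that

$$\|T_nx\|^2\le(1-a_n)\|x\|^2+2\varepsilon a_n\qquad(x\in H,\ n\ge N). \tag{2.4}$$

Let $p=V_{\lambda_n}x$ and $w=(h(x)-h(0))/\tau$. Then $\|w\|\le\|x\|$, and

$$T_nx=a_nv+\tau\alpha_nw+\beta_nx+\mu_np$$

is a convex combination. Apply Lemma 1.1, keeping only the pairs $(v,x)$ and $(v,p)$ in the subtracted sum. Together with (2.2), this gives

$$\begin{aligned}
\|T_nx\|^2-(1-a_n)\|x\|^2\le{}&a_n\big(\|v\|^2-\beta_n\|x-v\|^2-\mu_n\|p-v\|^2\big)\\
&-\mu_nc_n\Psi(x,p).
\end{aligned}$$

If $x$ or $p$ lies in $K$, the right side is at most $a_n\|v\|^2-\mu_nc_n\delta\le0$. If neither does, it is at most

$$a_n\big(\|v\|^2-(1-\alpha_n)(\|v\|^2-\varepsilon)\big)\le a_n\big(\alpha_n\|v\|^2+\varepsilon\big)\le2\varepsilon a_n .$$

This proves (2.4). Iterating it, we obtain

$$\|x_{n+1}\|^2\le2\varepsilon+\|x_N\|^2\prod_{j=N}^n(1-a_j)\qquad(n\ge N).$$

The product tends to $0$ by (a). As $\varepsilon$ was arbitrary, $x_n\to0=z$. □

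**Remark 2.2.** Under (1.6), $\liminf\mu_nc_n>0$ and $\alpha_n\to0$, so (b) holds. Thus Theorem 2.1 contains [6, Theorem 2.1] in full. The conditions $\alpha_n<(2+\lambda_nL)/4$ and $\limsup\mu_n<1$ are not needed, so (1.3) is covered as well. Relaxations of this kind are known in related settings. Wang and Cui [12] need no upper restriction on $\mu_n$ for resolvents with a constant anchor. A ratio condition and the factor $c_n$ both occur in [3].

Since (2.4) holds at every point of $H$, it applies directly to inexact iterates.

**Theorem 2.3.** *Suppose that* (a) *and* (b) *hold, and let $e_n\in H$ satisfy*

(c) $\sum_{n=0}^\infty\|e_n\|<\infty$.

*Then, for every $x_0\in H$, the sequence $x_{n+1}=T_nx_n+e_n$ converges strongly to $z$.*

*Proof.* Normalize as before, fix $\varepsilon>0$, and take $N$ as in (2.4). For $n\ge N$,

$$\|x_{n+1}\|\le\max\{\|x_n\|,\sqrt{2\varepsilon}\}+\|e_n\|,$$

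so $M=\sup_n\|x_n\|$ is finite by (c). Moreover, for $n\ge N$,

$$\begin{aligned}
\|x_{n+1}\|^2&=\|T_nx_n\|^2+2\langle e_n,x_{n+1}\rangle-\|e_n\|^2\\
&\le(1-a_n)\|x_n\|^2+2\varepsilon a_n+2M\|e_n\|.
\end{aligned}$$

Iterating from any $k\ge N$ and using (a) gives

$$\limsup_{n\to\infty}\|x_n\|^2\le2\varepsilon+2M\sum_{j\ge k}\|e_j\|.$$

Let $k\to\infty$ and then $\varepsilon\downarrow0$. □

For a constant mapping $h\equiv u$, the solution of (1.5) is $P_Su$. This gives the following special case.

**Corollary 2.4.** *Suppose that* (a), (b) *and* (c) *hold. For all $u,x_0\in H$, the sequence*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n$$

*converges strongly to $P_Su$.*

**Remark 2.5.** Condition (b) cannot be replaced by $\alpha_n\to0$ together with boundedness of $\alpha_n/(\mu_nc_n)$. Take $H=\mathbb R$, $f(x)=x^2/2$, $g=0$, $h\equiv1$, $L=\lambda_n=1$ and $\alpha_n=\mu_n=1/(n+2)$. Then $x_n\equiv1/2$ satisfies (1.4), whereas $S=\{0\}$.

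In particular, Theorems 2.3–2.5 of [6] should be read with the earlier standing assumption $\liminf\mu_n>0$ still in force. With that reading, and with summable errors in the inexact statements, they follow from Theorem 2.3 and Corollary 2.4 above.

## References

[1] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[3] V. Colao and K.R. Foglia, *On the convergence of HalpernSGD*, arXiv:2601.18906 (2026).

[4] P.L. Combettes and V.R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., **4** (2005), 1168–1200.

[5] R. Cominetti, J. Peypouquet and S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations, **245** (2008), 3753–3763.

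[6] P.C. Duan and Y. Gao, *Convergence of generalized contraction-proximal point algorithms for solving unconstrained convex optimization problems*, Nonlinear Funct. Anal. Appl., **23**(1) (2018), 1–11.

[7] P.C. Duan and M.M. Song, *Strong convergence of an iterative method for the lasso*, Nonlinear Funct. Anal. Appl., **20**(2) (2015), 247–256.

[8] S.N. He and C.P. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013** (2013), Article ID 942315.

[9] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

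[12] F.H. Wang and H.H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim., **54** (2012), 485–491.

[13] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[14] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim., **25** (2004), 619–655.
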